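# Single-Snapshot Identification of Generic Simplicial Complex VAR Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Simplicial complex vector autoregressive (SC-VAR) models share their parameters across a network so that they can be learned from short records. We show that one time instant can suffice. Fix any temporal order, and any filter orders for which the edge filters include a lower and an upper shift. On a known complex with enough distinct gradient and curl frequencies, the covariance of one stationary snapshot determines a generic model, up to an unavoidable sign change of the odd lags. The noise may be unknown and correlated over time and across simplicial levels. It must have finite memory, autocovariances that are simplicial filters of bounded order, and power at the temporal frequencies $0$ and $\pi$. For Gaussian noise, a compact set of stable candidates, and bounded, well-spread Hodge spectra, a single realization on $N$ simplices gives squared error $O(1/N)$. This rate is optimal even with any fixed number of consecutive snapshots, although we do not quantify its constant. In contrast, generic graph VAR models are not identifiable under such noise once the temporal order reaches the filter order.**

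***Index Terms*—Simplicial vector autoregressive model, Hodge Laplacians, identifiability, Lyapunov equation, cross-sectional data.**

## I. Introduction

Pressures, flows and circulations in a network evolve jointly on its vertices, edges and triangles. An unstructured vector autoregressive (VAR) model of order $P$ for $N$ such series has $N^2P$ parameters and needs a long record. Krishnan, Money, Beferull-Lozano and Isufi [1] introduced the SC-VAR model to remove this requirement. Extending graph VAR models [2], [3], they replace the VAR matrices with banks of simplicial convolutional filters [4], [5], whose parameter count does not depend on $N$. Their experiments indicate that a few tens of time samples can then be enough.

This raises the question of how far network size can substitute for record length. A regression on past values needs at least $P+1$ consecutive snapshots. We study the extreme case of one snapshot, in which no transition is ever observed. At each nonzero simplicial frequency, the snapshot covariance supplies three numbers, whereas the dynamics have $4P$ unknowns and the noise has more.

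Learning dynamics from equilibrium data has been studied for first-order models. Gaussian VAR(1) models are treated in [6], [7], and continuous-time models in [8], [9], with identifiability coming from sparsity. The results in [10], [11] use higher cumulants of non-Gaussian noise. These works start from the stationary distribution, which is estimated from repeated samples. In graph and topological signal processing, spatial power spectra and spatial filters can be estimated from few realizations [12], [13], but those models have no temporal dynamics. To our knowledge, no earlier result recovers an autoregression of arbitrary order from its zero-lag covariance under unknown coloured noise.

Our approach rests on parameter sharing, which makes the snapshot spectrum a rational function of the simplicial frequency. For a generic model, the complex poles of this function and the directions of its residues do not depend on the noise. We prove that they determine the dynamics. The contributions are as follows.

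1) We prove that, on a complex with enough distinct frequencies, the snapshot covariance identifies a generic SC-VAR model among all models of the same orders, up to the sign of the odd lags. The driving and measurement noises are unknown, with autocovariances given by filter banks (Theorem 1).
2) For Gaussian noise and well-spread spectra, we give an estimator that uses a single realization and attains the optimal rate $1/N$ (Theorem 2). Under white noise and a known sign, its forecasts transfer to other complexes (Corollary 1).
3) We show that this robustness to noise fails for a single simplicial level when the temporal order is at least the filter order (Proposition 2).

Section II sets up the model and Section III states the results. Section IV develops the spectral analysis behind them, and Section V concludes. The remaining proofs are in the appendices.

## II. VAR Models and Their Snapshots

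### A. Simplicial Complex and Filter Banks

Consider a complex of order two with $N$ simplices in total. Its incidence matrices satisfy $\mathbf B_1\mathbf B_2=\mathbf 0$, and its Hodge Laplacians are
$$\mathbf L_0=\mathbf B_1\mathbf B_1^\top,\qquad \mathbf L_1=\mathbf L_{1,d}+\mathbf L_{1,u}=\mathbf B_1^\top\mathbf B_1+\mathbf B_2\mathbf B_2^\top,\qquad \mathbf L_2=\mathbf B_2^\top\mathbf B_2 .$$
The positive eigenvalues of $\mathbf L_0$ are the *gradient frequencies*, and those of $\mathbf L_2$ are the *curl frequencies*. A *filter bank* is a matrix
$$\begin{pmatrix} h^0(\mathbf L_0)& g^{01}(\mathbf L_0)\mathbf B_1&\mathbf 0\\ \mathbf B_1^\top g^{10}(\mathbf L_0)& h^d(\mathbf L_{1,d})+h^u(\mathbf L_{1,u})-h^d(0)\mathbf I&\mathbf B_2\,g^{12}(\mathbf L_2)\\ \mathbf 0& g^{21}(\mathbf L_2)\mathbf B_2^\top& h^2(\mathbf L_2)\end{pmatrix},\tag{1}$$
specified by eight real polynomials with $h^d(0)=h^u(0)$.

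### B. Simplicial Complex VAR

Stack the vertex, edge and triangle signals as $\mathbf x_t=(\mathbf v_t,\mathbf f_t,\boldsymbol\tau_t)$. The SC-VAR model [1, Eq. (11)] is
$$\mathbf x_t=\sum_{p=1}^P\boldsymbol{\mathcal H}_p\mathbf x_{t-p}+\boldsymbol\varepsilon_t.\tag{2}$$
Its vertex and triangle filters have $L$ coefficients. Its edge filters have $L_d$ lower and $L_u=L-L_d$ upper coefficients. Throughout, $P\ge1$ and $L_d,L_u\ge2$.

We have $\mathbf B_1\mathbf L_{1,d}=\mathbf L_0\mathbf B_1$ and $\mathbf B_1\mathbf L_{1,u}=\mathbf 0$, and similarly for $\mathbf B_2^\top$. The two convolutions in each cross-level term of [1] therefore merge into one. Each $\boldsymbol{\mathcal H}_p$ is thus a bank (1) with the following degree bounds.

| $h^0,h^2$ | $h^d$ | $h^u$ | $g^{01},g^{10}$ | $g^{12},g^{21}$ |
|---|---|---|---|---|
| $L-1$ | $L_d-1$ | $L_u-1$ | $L+L_d-2$ | $L+L_u-2$ |

Let $\theta$ collect the coefficients of these polynomials for all lags. A property is *generic* if it holds outside a proper algebraic subset, and hence for Lebesgue-almost every $\theta$. The map from the filter coefficients of [1] to $\theta$ is polynomial and is onto over $\mathbb C$. Generic properties are therefore also generic in the original coefficients.

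### C. Snapshots

We observe $\mathbf y=\mathbf x_0+\mathbf n$, where $\mathbf x_t$ is the stationary solution of (2) and $\mathbf n$ is independent measurement noise, possibly zero. Both noises have mean zero.

The process $(-1)^t\mathbf x_t$ has the same value at $t=0$. It satisfies (2) with matrices $(-1)^p\boldsymbol{\mathcal H}_p$ and noise $(-1)^t\boldsymbol\varepsilon_t$. We denote its parameter by $\theta^-$. No snapshot can separate $\theta$ from $\theta^-$.

## III. Identifiability and Parameter Estimation

### A. Identifiability

Fix an integer $Q\ge0$. We use the following assumptions.

- ***A1.*** Local noise: $\boldsymbol\varepsilon_t$ is weakly stationary, and $\boldsymbol\Sigma_k=\mathbb E[\boldsymbol\varepsilon_t\boldsymbol\varepsilon_{t-k}^\top]$ vanishes for $k>Q$. The matrices $\boldsymbol\Sigma_0,\dots,\boldsymbol\Sigma_Q$ and $\operatorname{Cov}(\mathbf n)$ are banks of degree at most $Q$. In $\boldsymbol\Sigma_0$ and $\operatorname{Cov}(\mathbf n)$, $g^{ij}=g^{ji}$. We write $\nu$ for all their coefficients.
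- ***A2.*** Excitation: consider the bank $\sum_{|k|\le Q}\boldsymbol\Sigma_kz^k$ at $z=1$ and at $z=-1$. In each case, at least one of $h^0,h^d,g^{01},g^{10}$ and at least one of $h^2,h^u,g^{12},g^{21}$ is a nonzero polynomial.

***A1*** covers finite moving averages of white noise through filter banks. The white noise $\sigma^2\mathbf I$ used in [1] satisfies both assumptions. We call $(\theta,\nu)$ *admissible* on a complex if (2) is stable there and $\nu$ defines valid covariances as in ***A1***.

**Theorem 1 (Identifiability):** There is an integer $M=O(L(P^2+Q))$ with the following property. For every $\nu$ satisfying ***A2***, there is a proper algebraic set $\mathcal Z_\nu$ of exceptional parameters. Let $\theta\notin\mathcal Z_\nu$, and take any complex with at least $M$ distinct gradient frequencies and $M$ distinct curl frequencies. If $(\theta,\nu)$ and $(\theta',\nu')$ are admissible on it and give the same $\operatorname{Cov}(\mathbf y)$, then
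$$\theta'\in\{\theta,\theta^-\}.$$

*Proof:* See Section IV-C. □

The conclusion is global. The competitor $(\theta',\nu')$ obeys the same order bounds, but it need not be generic, close to the truth, or satisfy ***A2***. The set $\mathcal Z_\nu$ does not depend on the complex.

### B. Estimation From One Realization

To replace the covariance by one realization, we average over the complex. Fix $\Lambda,\kappa>0$, and let $\|q\|$ be the Euclidean norm of the coefficients of a polynomial $q$.

- ***A3.*** Bounded and well-spread spectra: $\|\mathbf L_1\|\le\Lambda$, and $N^{-1}\operatorname{tr}[\mathbf L_k\,q(\mathbf L_k)^2]\ge\kappa\|q\|^2$ for $k=0,2$ and all real $q$ of degree less than $M$.

**Proposition 1:** All sufficiently large connected orientable triangulated surfaces with bounded vertex degree satisfy ***A3***. The constants depend only on $M$ and the degree bound.

*Proof:* See Appendix E. □

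From the observed signals $\mathbf y=(\mathbf v,\mathbf f,\boldsymbol\tau)$, form the two-column matrices $\mathbf Y_0=[\mathbf v,\mathbf B_1\mathbf f]$ and $\mathbf Y_2=[\boldsymbol\tau,\mathbf B_2^\top\mathbf f]$. Let $\hat{\mathbf m}$ collect the moments
$$N^{-1}\mathbf Y_k^\top\mathbf L_k^{\,n}\mathbf Y_k,\qquad k=0,2,\quad n=1,\dots,M,\tag{3}$$
and let $\mathbf m(\theta',\nu')$ be their expectation under $(\theta',\nu')$.

Let $\mathcal C$ be a compact set of candidates that are *stable on* $[0,\Lambda]$. This means that both companion matrices $\mathbf F(\lambda)$ of Section IV-A have spectral radius less than one for $0\le\lambda\le\Lambda$. The estimator is
$$(\hat\theta,\hat\nu)\in\arg\min_{(\theta',\nu')\in\mathcal C}\|\hat{\mathbf m}-\mathbf m(\theta',\nu')\|.\tag{4}$$

**Theorem 2 (Single-realization rate):** Let $(\theta,\nu)\in\mathcal C$ satisfy ***A1***–***A2***, with Gaussian noises and $\theta\notin\mathcal Z_\nu$. There is a constant $C=C(\theta,\nu,\mathcal C,\Lambda,\kappa)$ such that, on every complex satisfying ***A3*** on which $(\theta,\nu)$ is admissible,
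$$\mathbb E\,\operatorname{dist}\big(\hat\theta,\{\theta,\theta^-\}\big)^2\le C/N.\tag{5}$$
Conversely, fix $T$ and suppose that $T$ consecutive snapshots are observed exactly, with known Gaussian white noise $\sigma^2\mathbf I$. For large $N$, every estimator has risk at least $c/N$ at some parameter within $O(N^{-1/2})$ of $\theta$, where $c>0$ does not depend on the complex.

*Proof:* See Appendix E. □

**Corollary 1 (Transfer):** In the setting of (5), let the driving noise be white with covariance $\sigma^2\mathbf I$, and suppose that $\theta^-$ is not a candidate. Use $\hat\theta$ for one-step prediction of an independent, exactly observed stationary trajectory of the same model on any complex with $\|\mathbf L_1\|\le\Lambda$. The expected squared error per simplex exceeds that of the optimal predictor by $O(1/N)$.

*Proof:* See Appendix E. □

Prior knowledge of the sign of one lag-one coefficient is enough to exclude $\theta^-$.

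### C. A Single Level Is Not Enough

**Proposition 2:** Let $P\ge L\ge2$. Consider a generic graph VAR model $\mathbf v_t=\sum_{p=1}^P h_p(\mathbf L_0)\mathbf v_{t-p}+\boldsymbol\varepsilon_t$ with $\deg h_p<L$. Suppose it is stable on $[0,\Lambda]$ and driven by unit Gaussian white noise. Then it lies on a manifold of such models, of dimension at least $P-L+1$, with the following property. Each member, driven by a suitable Gaussian noise as in ***A1***, has the same snapshot distribution on every graph with $\|\mathbf L_0\|\le\Lambda$. Here $Q$ depends only on $P$ and $L$.

*Proof:* See Appendix F. □

A scalar spectrum has poles but no residue directions. The coupling between levels supplies these directions.

## IV. Spectral Analysis of a Snapshot

### A. The Snapshot Spectrum

Because $\mathbf B_1\mathbf B_2=\mathbf 0$, the pair $(\mathbf v_t,\mathbf B_1\mathbf f_t)$ obeys a closed recursion. This is the vertical locality of [1]. Project the pair onto a unit eigenvector of $\mathbf L_0$ with eigenvalue $\lambda>0$. The result is a bivariate autoregression with lag polynomial
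$$\mathbf A(\lambda,z)=\begin{pmatrix}a&u\\ \lambda w&b\end{pmatrix}=\mathbf I-\sum_{p=1}^Pz^p\begin{pmatrix}h_p^0(\lambda)&g_p^{01}(\lambda)\\ \lambda g_p^{10}(\lambda)&h_p^d(\lambda)\end{pmatrix}.\tag{6}$$
By ***A1***, its noise autocovariances $\boldsymbol\Gamma_k(\lambda)$ are polynomials in $\lambda$, and projections onto orthogonal eigenvectors are uncorrelated. Put $\boldsymbol\Gamma(\lambda,z)=\sum_{|k|\le Q}\boldsymbol\Gamma_k(\lambda)z^k$. Then ***A2*** gives $\boldsymbol\Gamma(\cdot,\pm1)\not\equiv\mathbf 0$.

The same holds for $(\boldsymbol\tau_t,\mathbf B_2^\top\mathbf f_t)$ and $\mathbf L_2$. We call the two systems the *gradient block* and the *curl block*. In each, the $\lambda$-degrees of $a,b,u,w$ are bounded by $d_a,d_b,D,D$, where
$$1\le d_b<d_a<D.\tag{7}$$
Until Section IV-C, and in Appendices A–D, $\theta$ denotes one block $(a,b,u,w)$, with complex coefficients allowed.

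Let $\mathbf F(\lambda)$ be the $2P\times2P$ companion matrix of (6), and let $\mathbf E=[\mathbf I_2,\mathbf 0,\dots,\mathbf 0]^\top$. The stationary state covariance $\mathbf S$ solves
$$\mathbf S-\mathbf F\mathbf S\mathbf F^\top=\mathbf W:=\mathbf E\boldsymbol\Gamma_0\mathbf E^\top+\sum_{k=1}^Q\big(\mathbf F^k\mathbf E\boldsymbol\Gamma_k^\top\mathbf E^\top+\mathbf E\boldsymbol\Gamma_k\mathbf E^\top\mathbf F^{k\top}\big).\tag{8}$$
The observed pair has covariance $\mathbf V(\lambda)$, equal to $\mathbf E^\top\mathbf S\mathbf E$ plus a polynomial due to $\mathbf n$. We call $\mathbf V$ the *snapshot spectrum*.

Write $\Delta=\det\mathbf A=\prod_{i=1}^{2P}(1-\rho_iz)$, where the $\rho_i$ are the eigenvalues of $\mathbf F$. On symmetric matrices, the operator on the left of (8) has determinant
$$R(\lambda)=\prod_{i\le k}(1-\rho_i\rho_k)=\Delta(\lambda,1)\,\Delta(\lambda,-1)\prod_{i<k}(1-\rho_i\rho_k).\tag{9}$$
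The last product is symmetric and has degree $2P-1$ in each $\rho_i$. It is therefore a polynomial of degree at most $2P-1$ in the coefficients of $\Delta$. Since $\deg_\lambda\Delta\le m:=2D+1$, we obtain
$$\mathbf V=\boldsymbol\Phi/R,\qquad \deg R\le K:=(2P+1)m.\tag{10}$$
By Cramer's rule, $\boldsymbol\Phi$ is a polynomial matrix of degree $O(L(P^2+Q))$. We choose $M$ larger than this degree bound plus $K$, for both blocks. Note that $R(\lambda)>0$ whenever $\mathbf F(\lambda)$ is real and stable.

### B. Resonances

Suppose that $R$ has $K$ distinct roots $\lambda_j$. Each root is simple, so the operator in (8) has a one-dimensional kernel there, spanned by some $\mathbf S_j$. Put $\mathbf C_j=\mathbf E^\top\mathbf S_j\mathbf E$.

**Definition 1 (Resonance data):** The parameter $\theta$ is *simple* if $R$ has exactly $K$ distinct roots and every $\mathbf C_j$ is nonzero. Its resonance data are the unordered set
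$$\Psi(\theta)=\{(\lambda_j,[\mathbf C_j])\}_{j=1}^K\subset\mathbb C\times\mathbb P^2,$$
where $[\cdot]$ denotes equivalence up to scale.

The noise does not enter $\Psi$. To analyse $\Psi$, we call $\theta$ *regular* if it satisfies three conditions. The first is:

- **R1.** $R$ has exactly $K$ distinct roots, all nonzero, and $\mathbf F$ has distinct eigenvalues at each of them.

Under **R1**, the $\rho_i$ are analytic near $\lambda_j$, so exactly one factor $1-\rho_i\rho_k$ with $i\le k$ vanishes there. With $\zeta=1/\rho_i$, there are nonzero vectors, unique up to scale, such that
$$\mathbf A(\lambda_j,\zeta)\mathbf r=\mathbf A(\lambda_j,1/\zeta)\tilde{\mathbf r}=\mathbf 0,\qquad [\mathbf C_j]=[\mathbf r\tilde{\mathbf r}^\top+\tilde{\mathbf r}\mathbf r^\top].\tag{11}$$
Indeed, the eigenvector of $\mathbf F$ for $\rho_i$ is $(\mathbf r,\zeta\mathbf r,\dots,\zeta^{P-1}\mathbf r)$. In particular, $\theta$ is simple. We call $(\lambda_j,\zeta,\mathbf r)$ and $(\lambda_j,1/\zeta,\tilde{\mathbf r})$ *resonances*. They coincide if $\zeta=\pm1$.

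Let $\mathcal T$ be the space of parameter perturbations $\delta=(\delta a,\delta b,\delta u,\delta w)$. These vanish at $z=0$. Let $\mathcal T^+$ be the same space with all four $\lambda$-degree bounds raised by one. Write $\delta\mathbf A$ for the corresponding perturbation of (6). The other two conditions are:

- **R2.** In (11), $\mathbf r$ and $\tilde{\mathbf r}$ are independent whenever $\zeta\ne\pm1$.
- **R3.** No nonzero $\delta\in\mathcal T^+$ has the following property: at every resonance $(\lambda,\zeta,\mathbf r)$ there is a scalar $s$, with $s=0$ if $\zeta=\pm1$, such that
$$\delta\mathbf A(\lambda,\zeta)\,\mathbf r+s\,\partial_z\mathbf A(\lambda,\zeta)\,\mathbf r=\mathbf 0.\tag{12}$$

**Proposition 3:** A generic $\theta$ is regular. If $\boldsymbol\Gamma(\cdot,\pm1)\not\equiv\mathbf 0$, then for generic $\theta$ every $\lambda_j$ is a pole of $\mathbf V$, with residue a nonzero multiple of $\mathbf C_j$.

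*Proof:* See Appendix B. □

By (9) and **R2**, exactly $2m$ of these residues have rank one and $(2P-1)m$ have rank two. The temporal order of a generic model can thus be read from its snapshot spectrum.

**Theorem 3 (Resonances determine the dynamics):** For generic $\theta$, every simple $\theta'$ with $\Psi(\theta')=\Psi(\theta)$ satisfies $\mathbf A_{\theta'}(\lambda,z)=\mathbf A_\theta(\lambda,cz)$ for some $c\in\{1,-1\}$.

*Proof:* See Appendices C and D. □

The proof derives global uniqueness from the infinitesimal condition **R3** on a slightly larger model. This strategy is inspired by the passage from non-defectivity to identifiability for tensor decompositions [14]. No result of [14] is used.

### C. Proof of Theorem 1

Let $\mathcal Z_\nu$ consist of the parameters for which either block is exceptional in Proposition 3 or Theorem 3, together with those for which $h_1^d(0)=0$. Each block is a surjective affine image of the full parameter, so $\mathcal Z_\nu$ is a proper algebraic set.

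In each block, equality of the covariances gives $\mathbf V'=\mathbf V$ at $M$ points where $RR'>0$. The polynomial $\boldsymbol\Phi'R-\boldsymbol\Phi R'$ has degree less than $M$, so $\mathbf V'\equiv\mathbf V$.

By Proposition 3, $\mathbf V'$ has $K$ poles. By (10), they are exactly the roots of $R'$ and are simple. Taking residues in (8) shows that the residue of $\mathbf S'$ at $\lambda_j$ is a multiple of $\mathbf S_j'$. Hence $\theta'$ is simple and $\Psi(\theta')=\Psi(\theta)$.

Theorem 3 now determines each block up to a sign $c$. The two blocks share the nonzero lag-one coefficient $h_1^d(0)=h_1^u(0)$, so their signs agree. □

## V. Conclusion

Under ***A1***–***A3***, parameter sharing allows network size to replace record length entirely. One Gaussian snapshot estimates a generic SC-VAR model of any given order, up to the sign of its odd lags, at the parametric rate. The coupling between simplicial levels allows this under unknown coloured noise.

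The results rely on the exact polynomial form of the model, because the poles lie outside the observed spectrum. The constant in (5) may be very large, and problem (4) is nonconvex, although its dimension does not grow with $N$. We make no claim about accuracy on networks of moderate size.

## Appendix A

**Algebraic preliminaries.** We use the following standard facts over $\mathbb C$ [15].

- Sets defined by polynomial equations, inequations and quantifiers are constructible (Chevalley's theorem).
- A constructible subset of an irreducible variety contains a dense Zariski-open set if it has Euclidean interior. Otherwise it lies in a proper algebraic subset.
- A map with constructible graph does not increase dimension, and it preserves dimension if its fibres are finite.
- The singular locus of a variety has smaller dimension than the variety.
- Projection along $\mathbb P^1$ maps Zariski-closed sets to Zariski-closed sets.

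Let $\mathcal A$ be the space of $2\times2$ matrix polynomials $\mathbf A(z)$ of degree at most $P$ with $\mathbf A(0)=\mathbf I$. Define
$$\mathcal I=\{(\mathbf A,\zeta,[\mathbf r],[\tilde{\mathbf r}]):\ \zeta\ne0,\pm1,\ \ \mathbf A(\zeta)\mathbf r=\mathbf A(1/\zeta)\tilde{\mathbf r}=\mathbf 0\}$$
and $\mathcal I_\pm=\{(\mathbf A,[\mathbf r]):\mathbf A(\pm1)\mathbf r=\mathbf 0\}$.

**Lemma 1:** These varieties are irreducible, and the maps that forget $\mathbf A$ are open. Suppose $\theta$ satisfies **R1**, so that each root $\lambda_j$ defines a point of $\mathbb C\times\mathcal I$ or $\mathbb C\times\mathcal I_\pm$. Then every nearby point arises from a parameter near $\theta$, at its root near $\lambda_j$. The same statements hold for left null vectors.

*Proof:* For $P\ge2$, the values $\mathbf A(\zeta)$ and $\mathbf A(1/\zeta)$ can be prescribed freely. So $\mathcal I$ is an affine bundle over the space of triples $(\zeta,[\mathbf r],[\tilde{\mathbf r}])$. For $P=1$, it is isomorphic to the open subset $[\mathbf r]\ne[\tilde{\mathbf r}]$ of that space. Each $\mathcal I_\pm$ is an affine bundle over $\mathbb P^1$.

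Given $(\lambda,\mathbf A)$ near $(\lambda_j,\mathbf A_\theta(\lambda_j,\cdot))$, a small change of the $\lambda$-constant coefficients of $\theta$ gives $\vartheta$ with $\mathbf A_\vartheta(\lambda,\cdot)=\mathbf A$. The null vector conditions force $R_\vartheta(\lambda)=0$. Transposition gives the statements for left null vectors. □

## Appendix B

**Proof of Proposition 3.** The regular set is constructible. It is also Euclidean open. For **R3**, this holds because $\partial_z\mathbf A\,\mathbf r\ne\mathbf 0$ at a simple root of $\Delta$, so **R3** is the injectivity of a linear map that varies continuously with $\theta$. One regular parameter therefore suffices. We find one of the form
$$\mathbf A(\lambda,z)=\begin{pmatrix}a(z)&\lambda^Du(z)\\ \lambda^{D+1}w(z)&b(z)\end{pmatrix},\qquad \Delta=ab-t\,uw,\quad t=\lambda^m,\tag{13}$$
where $a,b,u,w$ are now generic polynomials in $z$ alone.

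*Condition R1.* This condition is Zariski open, so one instance of (13) suffices. Let $q=\prod_{i=1}^{2P-2}(1-\gamma_iz)$, and factor $ab=(1-cz)q$ and $uw=z^2q$. Then $\Delta=(1-cz-tz^2)q$. For generic $c$ and $\gamma_i$, $R$ is a nonzero multiple of
$$(1-c-t)(1+c-t)(1+t)\prod_i(1-c\gamma_i-t\gamma_i^2).$$
This has $2P+1$ distinct nonzero roots in $t$, and hence $K$ in $\lambda$. At these roots, the two eigenvalues other than the $\gamma_i$ are respectively $\{1,c-1\}$, $\{-1,c+1\}$, the roots of $\rho^2-c\rho+1$, and $\{1/\gamma_i,c-1/\gamma_i\}$. All eigenvalues are therefore distinct for generic $c$ and $\gamma_i$.

*Further generic choices.* Put $\omega_1=a\,\partial_zu-u\,\partial_za$ and $\omega_2=b\,\partial_zw-w\,\partial_zb$. We may assume that $\deg a=\deg b=P$, that $ab$ and $uw$ are coprime, and that $\omega_1,\omega_2$ have degree $2P-2$. We may also assume that $\omega_1,\omega_2$ are coprime. Indeed, the value of $\omega_2$ at any given point is a nonzero polynomial in $(b,w)$, as $b=1$, $w=z$ shows.

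At a resonance, $t=a(\zeta)b(\zeta)/(u(\zeta)w(\zeta))$, and all four values are nonzero. Thus $\zeta$ determines $t$. Two of the roots $t$ correspond to $\zeta=\pm1$, and each of the other $2P-1$ gives a pair $\{\zeta,1/\zeta\}$. So there are $4P$ distinct resonant values $\zeta$, and each occurs with $m$ distinct values of $\lambda$. The null vector is
$$\mathbf r\ \propto\ (-\lambda^Du,\ a)^\top\ \propto\ (b,\ -\lambda^{D+1}w)^\top.\tag{14}$$

*Condition R2.* By (14), a failure gives some $\zeta\ne0,\pm1$ with
$$u(\zeta)a(1/\zeta)=u(1/\zeta)a(\zeta),\qquad w(\zeta)b(1/\zeta)=w(1/\zeta)b(\zeta).$$
For generic $(a,u)$, the first equation has finitely many solutions. For generic $(b,w)$, none of them solves the second.

*Condition R3.* Let $\delta\in\mathcal T^+$ satisfy (12) at every resonance, and put
$$X_1=a\,\delta u-\lambda^Du\,\delta a,\qquad X_2=b\,\delta w-\lambda^Dw\,\delta b.$$
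By (7), their $\lambda$-degrees are at most $2D<m$. Their $z$-degrees are at most $2P$. Use the first form of (14) in the first row of (12), and the second form in the second row. This gives
$$X_i+s\lambda^D\omega_i=0,\qquad i=1,2,\tag{15}$$
at every resonance.

Hence $Z=X_1\omega_2-X_2\omega_1$ vanishes at every resonance. For each resonant $\zeta$, the polynomial $Z(\cdot,\zeta)$ has $m$ roots and degree less than $m$, so it is zero. There are $4P$ such $\zeta$, and $\deg_zZ\le4P-2$. Therefore $Z\equiv0$.

By coprimality, $X_i=\chi\omega_i$ for a polynomial $\chi$ with $\deg_z\chi\le2$. Both $X_i$ vanish at $z=0$. They also vanish identically at $z=\pm1$, by (15) with $s=0$ at $m$ values of $\lambda$. So $\chi$ has three roots in $z$, and $\chi\equiv0$.

Now $X_1=0$ shows that $a$ divides $\delta a$. Since $\deg a=P$, $a(0)=1$ and $\delta a(\lambda,0)=0$, we get $\delta a=0$, and then $\delta u=0$. Likewise $\delta b=\delta w=0$. This proves **R3**.

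*Residues.* Let $\theta$ be regular. Near $\lambda_j$, take dual bases $\boldsymbol\xi_i,\boldsymbol\eta_i$ of right and left eigenvectors of $\mathbf F$. Equation (8) gives
$$\mathbf S=\sum_{i,k}\frac{\boldsymbol\eta_i^\top\mathbf W\boldsymbol\eta_k}{1-\rho_i\rho_k}\,\boldsymbol\xi_i\boldsymbol\xi_k^\top.\tag{16}$$
For the resonant pair $(i,k)$, put $\boldsymbol\ell=\mathbf E^\top\boldsymbol\eta_i$ and $\tilde{\boldsymbol\ell}=\mathbf E^\top\boldsymbol\eta_k$. These are nonzero, because the columns of $\mathbf E,\mathbf F\mathbf E,\dots,\mathbf F^{P-1}\mathbf E$ span the state space. They are left null vectors of $\mathbf A(\lambda_j,\zeta)$ and $\mathbf A(\lambda_j,1/\zeta)$, because
$$(\mathbf I-z\mathbf F)[\mathbf I,z\mathbf I,\dots,z^{P-1}\mathbf I]^\top=\mathbf E\mathbf A.$$
By (8), the resonant numerator in (16) equals $\boldsymbol\ell^\top\boldsymbol\Gamma(\lambda_j,\zeta)\tilde{\boldsymbol\ell}$. If it is nonzero, the residue is a nonzero multiple of $\mathbf C_j$.

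The set of regular $\theta$ at which some such numerator vanishes is constructible. If it had interior, one numerator would vanish on an open set of parameters. By Lemma 1, $\boldsymbol\ell^\top\boldsymbol\Gamma(\lambda,\zeta)\tilde{\boldsymbol\ell}$ or $\boldsymbol\ell^\top\boldsymbol\Gamma(\lambda,\pm1)\boldsymbol\ell$ would then vanish on an open set of its arguments. The first case gives $\boldsymbol\Gamma\equiv\mathbf 0$. In the second, the symmetric matrix $\boldsymbol\Gamma(\cdot,1)$ or $\boldsymbol\Gamma(\cdot,-1)$ vanishes identically. Both contradict the hypothesis. □

## Appendix C

**Proof of Theorem 3, first part.** We show that any ambiguity at a generic parameter comes from a polynomial map that acts on each frequency separately.

*Step 1: the differential of $\Psi$.* Let $\theta$ be regular and $\delta\in\mathcal T^+$. Under the perturbation $\theta+\epsilon\delta$, each pair $(\lambda_j,[\mathbf C_j])$ moves analytically. Let $\iota_\theta(\delta)_j$ be its derivative at $\epsilon=0$. On $\mathcal T$, the map $\iota_\theta$ is the differential of $\Psi$.

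The resonant factor $1-\rho_i\rho_k$ and the two null lines are analytic functions of $\mathbf A(\lambda,\cdot)\in\mathcal A$. By implicit differentiation, $\iota_\theta(\delta)_j$ is a linear function of $\delta\mathbf A(\lambda_j,\cdot)$ alone. Therefore
$$\iota_\theta(\lambda\delta)_j=\lambda_j\,\iota_\theta(\delta)_j,\qquad\delta\in\mathcal T.\tag{17}$$

Moreover, $\iota_\theta$ is injective on $\mathcal T^+$. To see this, note that $([\mathbf r],[\tilde{\mathbf r}])\mapsto[\mathbf r\tilde{\mathbf r}^\top+\tilde{\mathbf r}\mathbf r^\top]$ is an immersion at distinct lines, and that $[\mathbf r]\mapsto[\mathbf r\mathbf r^\top]$ is an immersion. If $\iota_\theta(\delta)=0$, then by **R2** all the $\lambda_j$ and all the null lines are stationary to first order. Differentiating (11) gives (12), with $s$ the derivative of $\zeta$. A resonance with $\zeta=\pm1$ keeps this value, so $s=0$ there. By **R3**, $\delta=0$.

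*Step 2: a local correspondence.* Let $n$ be the number of parameters. Let $U_0$ be the simple set, and let $U_1$ be a dense Zariski-open set of regular parameters. The map $\Psi$ takes values in the $K$th symmetric power of $\mathbb C\times\mathbb P^2$ and has a constructible graph. It is an immersion on $U_1$, so its fibres there are finite.

Let $Y$ be the Zariski closure of $\Psi(U_0)$, which has dimension $n$. The singular locus of $Y$ and the set $\Psi(U_0\setminus U_1)$ have dimension less than $n$. So a generic $\theta\in U_1$ is mapped to neither.

Fix such a $\theta$ and a simple $\theta'$ with $\Psi(\theta')=\Psi(\theta)$. Then $\theta'\in U_1$, and $\Psi$ is a local biholomorphism onto $Y$ at both points. Hence there is a biholomorphism $g$ between neighbourhoods in $U_1$ with $g(\theta)=\theta'$ and $\Psi\circ g=\Psi$.

*Step 3: $g$ acts pointwise in $\lambda$.* For $\vartheta$ near $\theta$, we have $\iota_{g(\vartheta)}\circ dg_\vartheta=\iota_\vartheta$ on $\mathcal T$. If $\delta,\lambda\delta\in\mathcal T$, then (17) shows that $\iota_{g(\vartheta)}$ annihilates $dg_\vartheta(\lambda\delta)-\lambda\,dg_\vartheta(\delta)$. This difference lies in $\mathcal T^+$, so
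$$dg_\vartheta(\lambda\delta)=\lambda\,dg_\vartheta(\delta).\tag{18}$$

Regard a parameter as $4P$ polynomials in $\lambda$, with degree bounds $d_i\in\{d_a,d_b,D\}$. Let $\partial_{i,k}$ be the derivative with respect to the coefficient of $\lambda^k$ in the $i$th polynomial. Equation (18) says that $\partial_{i,k}g=\lambda^k\partial_{i,0}g$ for $k\le d_i$. Since derivatives commute,
$$\partial_{i_1,k_1}\cdots\partial_{i_r,k_r}g=\lambda^{k_1+\dots+k_r}\,\partial_{i_1,0}\cdots\partial_{i_r,0}\,g.\tag{19}$$
The $l$th component on the left has degree at most $d_l$. Taking every $k$ maximal shows that this component vanishes when $d_{i_1}+\dots+d_{i_r}>d_l$.

As all $d_i\ge1$, the Taylor series of $g$ is finite. By (19), it has the form
$$g(\theta+\delta)(\lambda)=\sum_\alpha c_\alpha(\lambda)\,\delta(\lambda)^\alpha,$$
where the $l$th component of $c_\alpha$ has degree at most $d_l-\sum_i\alpha_id_i$.

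For $\lambda\ne0$, absorb the factor $\lambda$ in (6) into $w$. We obtain maps $G_\lambda:\mathcal A\to\mathcal A$, polynomial in $(\mathbf A,\lambda,1/\lambda)$, with
$$\mathbf A_{g(\vartheta)}(\lambda,\cdot)=G_\lambda\big(\mathbf A_\vartheta(\lambda,\cdot)\big).$$
Write $a',b',u',w'$ for the entries of $\mathbf A'=G_\lambda(\mathbf A)$. The degree bounds and (7) give the following structure.

- **G1.** The entry $a'$ depends only on $(a,b)$, and $b'$ depends only on $b$. Further, $(u',w')=J(u,w)+h(a,b)$ for a fixed invertible linear map $J$.

Here $J$ is invertible because it describes the injective map $dg$ on the invariant subspace $\delta a=\delta b=0$.

*Step 4: $G_\lambda$ preserves null lines.* We claim the following for every $\lambda\ne0$.

- **G2.** For every $(\mathbf A,\zeta,[\mathbf r],[\tilde{\mathbf r}])\in\mathcal I$, there is $\zeta'\ne0$ with $\mathbf A'(\zeta')\mathbf r=\mathbf A'(1/\zeta')\tilde{\mathbf r}=\mathbf 0$.

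Take a root of $R_\theta$ with $\zeta\ne\pm1$. A rank-two matrix $\mathbf r\tilde{\mathbf r}^\top+\tilde{\mathbf r}\mathbf r^\top$ determines its two lines, and their order can be changed by inverting $\zeta'$. So Lemma 1 and $\Psi\circ g=\Psi$ give **G2** on a Euclidean open subset of the irreducible variety $(\mathbb C\setminus\{0\})\times\mathcal I$.

If we homogenize and allow $\zeta'\in\mathbb P^1$, the condition is Zariski closed, so it holds everywhere. The values $\zeta'=0,\infty$ cannot occur, because $\mathbf A'(0)=\mathbf I$. This proves **G2**.

## Appendix D

**Proof of Theorem 3, second part.**

**Lemma 2:** A polynomial map $\mathcal A\to\mathcal A$ satisfying **G1** and **G2** is $\mathbf A(z)\mapsto\mathbf A(cz)$ with $c=\pm1$.

By the lemma, $\mathbf A_{\theta'}(\lambda,z)=\mathbf A_\theta(\lambda,c_\lambda z)$ for every $\lambda\ne0$. One sign occurs for infinitely many $\lambda$, so the identity holds with that sign for all $\lambda$. Theorem 3 follows.

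*Proof of Lemma 2 for $P\ge2$.* On polynomials of degree at most $P$ that vanish at $0$, evaluations at up to $P$ distinct nonzero points are linearly independent. Call $(a,b)$ *general* if $a$ and $b$ each have $P$ distinct roots, and no two roots of $ab$, equal or not, have product one. Every $\zeta\ne0,\pm1$ is a root of $a$ in some general pair.

*Three identities.* Fix a general pair and a root $\zeta$ of $a$. Consider all $(y,u,w)$ with $y\ne0$ and
$$w(\zeta)=0,\qquad u(1/\zeta)=-y\,a(1/\zeta),\qquad w(1/\zeta)=-b(1/\zeta)/y.\tag{20}$$
These form an irreducible variety. On it, $\mathbf A(\zeta)$ annihilates $(1,0)^\top$ and $\mathbf A(1/\zeta)$ annihilates $(y,1)^\top$.

The point $\zeta'$ in **G2** is one of the finitely many roots of $a'$, and $a'$ is fixed. By irreducibility, one $\zeta'$ serves for the whole variety. Eliminating $y$ gives
$$w'(\zeta')=0,\qquad u'(1/\zeta')=k_a\,u(1/\zeta),\qquad w'(1/\zeta')=k_b\,w(1/\zeta),\tag{21}$$
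where
$$k_a=\frac{a'(1/\zeta')}{a(1/\zeta)},\qquad k_b=\frac{b'(1/\zeta')}{b(1/\zeta)}.$$
The equations (21) are affine in $(u,w)$. In (20), the pair $(u(1/\zeta),w(1/\zeta))$ traces a hyperbola, which affinely spans the plane. So (21) holds on the entire hyperplane $w(\zeta)=0$.

*Maps of the roots.* The first identity shows that $w'(\zeta')$ is a multiple of $w(\zeta)$ as a function of $(u,w)$. The multiple is nonzero because $J$ is invertible. Thus $J$ alone determines $\zeta'=\mu_a(\zeta)$, and $\mu_a$ is injective.

Apply this to all $P$ roots $\zeta_i$ of $a$. It follows that $w'$ is a linear function of $w$ alone, and that the $\mu_a(\zeta_i)$ are the roots of $a'$. Exchanging the two coordinates shows that $u'$ is a linear function of $u$ alone. It also gives an injective map $\mu_b$ such that $u'(\mu_b(\eta))$ is a nonzero multiple of $u(\eta)$. With $\eta_i$ the roots of $b$,
$$a'(z)=\prod_i\Big(1-\frac z{\mu_a(\zeta_i)}\Big),\qquad b'(z)=\prod_i\Big(1-\frac z{\mu_b(\eta_i)}\Big).\tag{22}$$
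The last two identities in (21) now show that $k_a$ and $k_b$ depend only on $\zeta$, that $k_a\neq0$, and that
$$\mu_b(1/\zeta)=1/\mu_a(\zeta).\tag{23}$$

*Solving for the maps.* Put $\eta=1/\zeta$. By (22) and (23),
$$k_b=\prod_i\frac{1-\mu_b(\eta)/\mu_b(\eta_i)}{1-\eta/\eta_i}.$$
Every factor is nonzero, by injectivity. If we vary $\eta_1$ alone, the first factor must stay constant. So $1/\mu_b(x)=c/x+c_0$ with $c\ne0$, for all but finitely many $x$.

By (23), $\mu_a(x)=cx+c_0$. The symmetric argument gives $1/\mu_a(x)=\tilde c/x+\tilde c_0$ with $\tilde c\ne0$. Multiplying these two expressions forces $c_0=0$. By (22) and density, $a'(z)=a(z/c)$ and $b'(z)=b(cz)$.

Finally, for $\zeta=\zeta_1$ outside a finite set,
$$k_a=\prod_i\frac{1-1/(c^2\zeta\zeta_i)}{1-1/(\zeta\zeta_i)}.$$
This is nonzero and independent of $\zeta_2$, so $c^2=1$ and $k_a=1$. Then (21) gives $u'(z)=u(cz)$. By symmetry, $w'(z)=w(cz)$.

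*Proof of Lemma 2 for $P=1$.* Here $\mathbf A=\mathbf I-z\mathbf F$. We now write $a,u,w,b$ for the scalar entries of $\mathbf F$. By **G2** and continuity, $\det\mathbf F=1$ implies that $\det\mathbf F'=1$ and that $\mathbf F'$ commutes with $\mathbf F$. In particular,
$$(a-b)(u',w')=(a'-b')(u,w)\qquad\text{whenever } uw=ab-1.$$
For fixed $a\ne b$ with $ab\ne1$, this affine identity extends from the hyperbola to all $(u,w)$. By **G1**, $\mathbf F'=\beta\mathbf F+\alpha\mathbf I$ for a constant $\beta\ne0$ and a polynomial $\alpha(a,b)$.

The determinant condition becomes $\alpha\,(\alpha+\beta(a+b))=1-\beta^2$. The two factors cannot both be constant, so $\beta=\pm1$ and one factor is zero. If $\alpha=-\beta(a+b)$, then $b'=-\beta a$, contrary to **G1**. Hence $\mathbf F'=\pm\mathbf F$. □

## Appendix E

**Proof of Proposition 1.** Orient the triangles coherently, which does not change the spectra. For $k=0,2$, the matrix $\mathbf L_k$ has bounded entries. Its off-diagonal part is minus the adjacency matrix of a connected graph of bounded degree. That graph has at least a constant fraction of $N$ nodes.

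For large $N$, each node $i$ has nodes $j_0,\dots,j_M$ at distances $0,\dots,M$. The matrix with entries $(\mathbf L_k^n)_{ij_r}$, for $0\le n,r\le M$, is triangular and bounded. Its diagonal entries count shortest paths up to sign, so they have modulus at least one. Hence
$$\sum_j p(\mathbf L_k)_{ij}^2\ge c\|p\|^2\qquad\text{whenever }\deg p\le M.$$
Sum over $i$, take $p=\lambda q$, and use $\mathbf L_k^2\preceq\Lambda\mathbf L_k$. □

**Proof of Theorem 2.** All constants below are independent of the complex. For a candidate $(\theta',\nu')$, let $\boldsymbol\Omega=\boldsymbol\Phi'R-\boldsymbol\Phi R'$ in each block, so that $\mathbf V'-\mathbf V=\boldsymbol\Omega/(RR')$. Let $\|\boldsymbol\Omega\|$ be the coefficient norm over both blocks.

*Moments control $\boldsymbol\Omega$.* The $n$th moment in (3) has expectation $N^{-1}\sum_\lambda\lambda^n\mathbf V(\lambda)$, summed over the block's frequencies with multiplicity. Let $q$ be an entry of $\boldsymbol\Omega$. By compactness, $0<RR'\le C$ on $[0,\Lambda]$. Then ***A3*** and the Cauchy–Schwarz inequality give
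$$\frac\kappa C\|q\|^2\le\frac1N\sum_\lambda\lambda\,q(\lambda)\,\frac{q(\lambda)}{R(\lambda)R'(\lambda)}\le\|q\|\,\|\mathbf m(\theta',\nu')-\mathbf m(\theta,\nu)\|.\tag{24}$$

*$\boldsymbol\Omega$ controls the parameter.* We claim that
$$\operatorname{dist}(\theta',\{\theta,\theta^-\})\le C\|\boldsymbol\Omega\|\qquad\text{on }\mathcal C.\tag{25}$$
Otherwise, there is a convergent sequence of candidates with $\|\boldsymbol\Omega_n\|/\operatorname{dist}(\theta_n,\{\theta,\theta^-\})\to0$. Its limit has the same snapshot spectra as $(\theta,\nu)$. By Section IV-C, $\theta_n$ tends to $\theta$ or $\theta^-$. The sign change leaves $R$ and $\mathbf V$ unchanged, so we may assume $\theta_n\to\theta$.

In either block, $\boldsymbol\Omega_n(\lambda_j)=-\boldsymbol\Phi(\lambda_j)R_n(\lambda_j)$ and $\boldsymbol\Phi(\lambda_j)\ne\mathbf 0$. So the simple root of $R_n$ near $\lambda_j$ is within $O(\|\boldsymbol\Omega_n\|)$ of $\lambda_j$. Integrating $\boldsymbol\Omega_n/(RR_n)$ over a fixed small circle around $\lambda_j$ shows that the residues also differ by $O(\|\boldsymbol\Omega_n\|)$.

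The residues of $\mathbf V$ are nonzero, so $\Psi(\theta_n)$ is within $O(\|\boldsymbol\Omega_n\|)$ of $\Psi(\theta)$. Since $\Psi$ is an immersion at $\theta$, we get $\|\theta_n-\theta\|=O(\|\boldsymbol\Omega_n\|)$. This contradiction proves (25).

*Sampling error.* In an eigenbasis of $\mathbf L_k$, each entry of (3) is $1/N$ times a sum of at most $N$ independent variables of bounded variance. Thus $\mathbb E\|\hat{\mathbf m}-\mathbf m(\theta,\nu)\|^2\le C/N$. By (4),
$$\|\mathbf m(\hat\theta,\hat\nu)-\mathbf m(\theta,\nu)\|\le2\|\hat{\mathbf m}-\mathbf m(\theta,\nu)\|.$$
Together with (24) and (25), this gives (5).

*Lower bound.* Use an orthonormal basis of singular vectors of $\mathbf B_1,\mathbf B_2$ and harmonic vectors. The process splits into at most $N$ independent autoregressions of dimension one or two. The bivariate ones have the diagonal of (6) and off-diagonal entries $\sqrt\lambda\,u$ and $\sqrt\lambda\,w$. The scalar ones are the diagonal entries at $\lambda=0$.

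Near $\theta$, these systems lie in a compact stable family. The covariances of their $T$ consecutive samples are therefore uniformly positive definite and uniformly Lipschitz in the parameter. So the Kullback–Leibler divergence between the data under $\theta$ and $\theta'$ is at most $CN\|\theta-\theta'\|^2$.

Choose $\|\theta-\theta'\|=c_1N^{-1/2}$ with $c_1$ small. By Pinsker's inequality, the total variation distance is at most $1/2$. Since $\theta\ne\theta^-$, the sets $\{\theta,\theta^-\}$ and $\{\theta',\theta'^-\}$ are $c_1N^{-1/2}$ apart for large $N$. Under one of the two parameters, any estimator errs by at least half this distance with probability at least $1/4$. This is Le Cam's two-point argument [16]. □

**Proof of Corollary 1.** The candidates stay a positive distance from $\theta^-$, so (5) gives $\mathbb E\|\hat\theta-\theta\|^2=O(1/N)$. The innovation is independent of the past and of $\hat\theta$. The excess error is therefore
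$$\mathbb E\Big\|\sum_p\big(\boldsymbol{\mathcal H}_p(\hat\theta)-\boldsymbol{\mathcal H}_p(\theta)\big)\mathbf x_{t-p}\Big\|^2.$$
By (1), each matrix difference has norm at most $C\|\hat\theta-\theta\|$. By the decomposition used for the lower bound, the variance of $\mathbf x_t$ per simplex is uniformly bounded. □

## Appendix F

**Proof of Proposition 2.** Put $d=L-1$ and $a=1-\sum_ph_p(\lambda)z^p$. The scalar versions of (9) and (10) give the white-noise spectrum $\Phi_a/R_a$, with $\deg R_a\le(P+1)d$.

Take $a=(1-\lambda^dz)\prod_{i=1}^{P-1}(1-\gamma_iz)$ with generic $\gamma_i$. Then $R_a$ has $(P+1)d$ simple roots, and all of them are poles by the scalar version of (16). Hence, for generic $a$, $R_a$ has full degree and is coprime to $\Phi_a$. Rescale both so that $R_a$ is monic.

The rational map $a\mapsto R_a$ goes from dimension $P(d+1)$ to dimension $(P+1)d$. Its rank is locally constant at a generic point. The fibre through such a point is therefore locally a manifold of dimension at least $P-d=P-L+1$.

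Let $a'$ be near $a$ in this fibre. Then $a'$ is stable on $[0,\Lambda]$, and $\Phi_{a'}$ is coprime to $R_a$. Solve
$$\gamma\,\Phi_{a'}+\psi\,R_a=\Phi_a-\Phi_{a'},\qquad\deg\gamma<\deg R_a.$$
The polynomials $\gamma,\psi$ have degrees bounded in terms of $P$ and $L$, and they tend to zero as $a'\to a$. For $a'$ close enough to $a$, the function
$$\Gamma'(\lambda,z)=1+\gamma(\lambda)+\psi(\lambda)\,a'(\lambda,z)\,a'(\lambda,1/z)$$
is positive on $[0,\Lambda]\times\{|z|=1\}$. It is thus the spectrum of a Gaussian noise as in ***A1***. Driven by this noise, the model $a'$ has snapshot spectrum
$$\frac1{2\pi}\int_0^{2\pi}\frac{\Gamma'(\lambda,e^{i\omega})}{|a'(\lambda,e^{i\omega})|^2}\,d\omega=(1+\gamma)\frac{\Phi_{a'}}{R_a}+\psi=\frac{\Phi_a}{R_a}.\qquad\square$$

## References

[1] J. Krishnan, R. Money, B. Beferull-Lozano, and E. Isufi, "Simplicial vector autoregressive models," *IEEE Trans. Signal Process.*, vol. 72, 2024, doi: 10.1109/TSP.2024.3503063.

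[2] J. Mei and J. M. F. Moura, "Signal processing on graphs: Causal modeling of unstructured data," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[3] E. Isufi, A. Loukas, N. Perraudin, and G. Leus, "Forecasting time series with VARMA recursions on graphs," *IEEE Trans. Signal Process.*, vol. 67, pp. 4870–4885, 2019.

[4] M. Yang, E. Isufi, M. T. Schaub, and G. Leus, "Simplicial convolutional filters," *IEEE Trans. Signal Process.*, vol. 70, pp. 4633–4648, 2022.

[5] E. Isufi and M. Yang, "Convolutional filtering in simplicial complexes," in *Proc. IEEE ICASSP*, 2022, pp. 5578–5582.

[6] W. C. Young, K. Y. Yeung, and A. E. Raftery, "Identifying dynamical time series model parameters from equilibrium samples, with application to gene regulatory networks," *Statist. Model.*, vol. 19, 2019.

[7] B. Liu, "Identifiability of VAR(1) model in a stationary setting," 2025, *arXiv:2504.03466*.

[8] G. Varando and N. R. Hansen, "Graphical continuous Lyapunov models," in *Proc. UAI*, 2020.

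[9] P. Dettling, R. Homs, C. Améndola, M. Drton, and N. R. Hansen, "Identifiability in continuous Lyapunov models," *SIAM J. Matrix Anal. Appl.*, vol. 44, 2023.

[10] C. O. Recke, S. Lumpp, N. Kushnerchuk, J. Oldekop, J. Li, J. I. Coons, and E. Robeva, "Identifiability in graphical discrete Lyapunov models," 2026, *arXiv:2601.21818*.

[11] C. O. Recke and N. R. Hansen, "Identifiability and estimation in continuous Lyapunov models," 2026, *arXiv:2603.17142*.

[12] A. G. Marques, S. Segarra, G. Leus, and A. Ribeiro, "Stationary graph processes and spectral estimation," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[13] M. Navarro, A. Buciulea, S. Segarra, and A. G. Marques, "Stationarity and spectral characterization of random signals on simplicial complexes," 2026, *arXiv:2602.03055*.

[14] A. Casarotti and M. Mella, "From non-defectivity to identifiability," *J. Eur. Math. Soc.*, vol. 25, 2023.

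[15] D. Mumford, *Algebraic Geometry I: Complex Projective Varieties*. Berlin, Germany: Springer, 1976.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York, NY, USA: Springer, 2009.
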